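# Mixing Is an Additive Cost for Well-Specified Unprojected Linear TD(0), with Sharp Exponent 4/3 for a Chain-Independent Stepsize

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider averaged, unprojected TD(0) with bounded linear features, run for $T$ steps along one trajectory of a finite chain with mixing time $\tau$. Lee and Orabona (2026) proved the high-probability rate $\widetilde O(\min\{\tau^2/(\omega T),\tau/\sqrt T\})$, where $\omega$ is the curvature, for a stepsize that depends on $\tau$. Write $\Psi_T=\min\{1/(\omega T),1/\sqrt T\}$, and call the problem well-specified if the features represent the value function.

- **Additive mixing.** On well-specified problems, a stepsize capped at $1/\tau$ gives $\widetilde O(\Psi_T+\tau/T)$. The last term does not depend on the curvature, the dimension or the discount factor.
- **A stepsize with no chain parameters.** On well-specified problems with features of norm at most one, the stepsize $1/(10\sqrt{t+1}\log(t+3))$ gives $\widetilde O(\Psi_T+\tau^{4/3}/T)$. The iterates stay in a ball whose radius depends on neither $\tau$ nor $\omega$.
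- **Sharp exponents.** No estimator can lower the power of $\tau$ in $\tau/T$. The power $4/3$ is optimal for this algorithm among deterministic, nonincreasing, square-summable schedules that do not depend on the chain and keep the robust rate.

The upper bounds hold with high probability for all $T$ at once. They come from one theorem that also covers misspecified problems, through their Bellman residual. With $\tau$ known, it gives $\widetilde O(\min\{\tau/(\omega T),\sqrt{\tau/T}\})$ on every instance covered by Lee and Orabona.

## 1 Introduction

Temporal-difference (TD) learning estimates a value function from consecutive transitions of a Markov chain. Finite-time analyses usually pay for the dependence between transitions twice: they shrink the stepsize by the mixing time, and they multiply the error by it.

**Robust and fast rates.** Lee and Orabona (2026) showed that one run of unprojected TD(0) can have both a robust $1/\sqrt T$ rate and a fast $1/(\omega T)$ rate. Their stepsize depends on $\tau$ and on the confidence level. Up to logarithms and the scale of the problem, their theorem gives error $\epsilon$ after
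$$\tau^2\min\{1/(\omega\epsilon),\,1/\epsilon^2\}$$
transitions. Their alternative stepsize, which does not use $\tau$, has constants doubly exponential in $\tau$.

For well-specified problems we reduce this count to
$$\min\{1/(\omega\epsilon),\,1/\epsilon^2\}+\tau/\epsilon$$
when $\tau$ is known. When it is unknown, the last term becomes $\tau^{4/3}/\epsilon$. The update and the averaging rule are unchanged.

**Our approach: dissipation along the path.** Consecutive transitions share a state. As a result, the symmetric part of the sampled TD matrix is positive semidefinite up to a telescoping term. The recursion therefore dissipates energy on every path, even when the stepsize is much larger than $1/\tau$. Mixing is needed only to average the Bellman residual and to compare the path with the stationary law. We bound the Markov bias in the norm dual to the TD potential, so it is never divided by $\omega$.

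## 2 Related Work

Bhandari et al. (2018) proved robust and fast rates for projected TD with different stepsizes. The potential used here comes from Ollivier (2018) and Liu and Olshevsky (2021). Projection was removed for the fast rate by Srikant and Ying (2019), and for the robust rate by Lee and Orabona (2025). Our closest predecessor is Lee and Orabona (2026). We keep their weighted average and their idea of combining a Poisson equation with a self-bounding estimate.

Modified algorithms have better dependence on $\tau$. Samsonov et al. (2024) obtain a fast rate linear in $\tau$ by discarding data. Dorfman and Levy (2022) obtain $\sqrt{\tau/T}$ without knowing $\tau$, using multilevel gradient estimates and projection. Li et al. (2026) analyze a regularized TD method that needs neither $\tau$ nor $\omega$, with constants exponential in the mixing parameters. Kobeissi and Berthier (2026) prove a curvature-free $1/T$ rate for i.i.d. samples.

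Mixing is already known to leave the leading term in several settings. For tabular problems, see Li et al. (2020) and Peng (2026). Duan and Wainwright (2022) separate martingale noise from the Bellman residual for batch least-squares TD, and we use the same separation. Mou et al. (2021), Durmus et al. (2022) and Wu et al. (2025) obtain leading terms governed by the asymptotic covariance. Their remainder terms involve both mixing and conditioning, whereas our additive term is curvature-free. Nagaraj et al. (2020) show that a multiplicative factor $\tau$ is unavoidable in general for misspecified regression.

Pathwise analysis of TD-type updates goes back to Schapire and Warmuth (1996). Conditioning on an earlier iterate is standard (Bhandari et al., 2018; Srikant and Ying, 2019). Our lower bounds use the fact that slowly rotating projections barely shorten a vector, as in the continual regression examples of Evron et al. (2022).

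## 3 Setting and Assumptions

Let $(s_t)$ be a finite, irreducible, aperiodic Markov chain with kernel $P$, stationary law $\pi$ and any initial state. Assume that, for some $\tau\ge1$,
$$\max_s\|P^j(s,\cdot)-\pi\|_{\rm TV}\le4\cdot2^{-j/\tau},\qquad j\ge0.\tag{1}$$
The mixing assumption of Lee and Orabona implies (1) with $\tau=\tau_{\rm mix}$.

Rewards satisfy $|r(s,s')|\le r_\infty$, the discount factor is $\gamma\in[0,1)$, and $V$ is the value function. The feature matrix $\Phi$ has full column rank, and $V_\theta(s)=\phi(s)^\top\theta$. We assume $\|\phi(s)\|\le1$. A general bound $\phi_\infty$ reduces to this case on replacing $(\phi,\theta,\eta_t)$ by $(\phi/\phi_\infty,\phi_\infty\theta,\phi_\infty^2\eta_t)$.

**The algorithm.** Write $\phi_t=\phi(s_t)$ and $\psi_t=\phi_t-\gamma\phi_{t+1}$. TD(0) and its Polyak–Ruppert averages are
$$\theta_{t+1}=\theta_t+\eta_t\big(r(s_t,s_{t+1})-\psi_t^\top\theta_t\big)\phi_t,\qquad 
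\bar\theta_{n,T}=\frac1{S_{n,T}}\sum_{t=n}^{T-1}\eta_t\theta_t,\qquad S_{n,T}=\sum_{t=n}^{T-1}\eta_t.$$
We abbreviate $S_T=S_{0,T}$ and $\bar\theta_T=\bar\theta_{0,T}$.

**The potential.** Let $A$ be the stationary mean of $A_t=\phi_t\psi_t^\top$. The TD fixed point $\theta^*$ solves $A\theta^*=\mathbb E_\pi[r(s_0,s_1)\phi_0]$. With $D=\operatorname{diag}(\pi)$ and $\|w\|_{\rm Dir}^2=\frac12\mathbb E_\pi(w(s_0)-w(s_1))^2$, define
$$\|w\|_\gamma^2=(1-\gamma)\|w\|_D^2+\gamma\|w\|_{\rm Dir}^2=\tfrac12\mathbb E_\pi\big[(w(s_0)-\gamma w(s_1))^2+(1-\gamma^2)w(s_0)^2\big].\tag{2}$$
The TD potential is
$$f(\theta)=\|V_\theta-V_{\theta^*}\|_\gamma^2=F(\theta-\theta^*),\qquad F(v)=v^\top Av,$$
so $f(\theta^*)=0$. Let $\omega>0$ be any number with $F(v)\ge\omega\|v\|^2$ for all $v$. One valid choice is $(1-\gamma)\lambda_{\min}(\Phi^\top D\Phi)$.

**Noise and Bellman residual.** Set
$$\zeta(s,s')=r(s,s')+\gamma V_{\theta^*}(s')-V_{\theta^*}(s),\qquad \varepsilon(s)=\sum_{s'}P(s,s')\zeta(s,s'),$$
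$$\sigma=\max|\zeta|,\qquad\varepsilon_2=\|\varepsilon\|_D,\qquad\varepsilon_\infty=\max|\varepsilon|,\qquad R_{\rm base}=\max\{\|\theta_0-\theta^*\|,\|\theta^*\|,r_\infty\}.$$
Then $\varepsilon_2\le\varepsilon_\infty\le\sigma\le3R_{\rm base}$. The problem is *well-specified* if $V\in\operatorname{span}\Phi$, which is equivalent to $\varepsilon=0$.

**Stepsizes.** A schedule is *admissible* if it is deterministic, nonnegative and nonincreasing, and $H:=\sum_t\eta_t^2\le1/36$. This condition does not involve the chain or the confidence level. Our main example is
$$\eta_t^\circ=\frac1{10\sqrt{t+1}\,\log(t+3)}.$$
The cost of mixing will be measured by
$$\Lambda_{n,T}=\tau\sum_{t=n}^{T-1}\eta_t^2+\min_{n\le m\le T}\Big\{S_{n,m}^2+\tau^2\sum_{t=m}^{T-1}\eta_t^3\Big\},\qquad\Lambda=\Lambda_{0,\infty}.$$

Throughout, $C$ and $c$ denote positive absolute constants. The notation $\widetilde O$ hides only such constants and powers of $\log(eT/\delta)$.

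## 4 Main Results

All statements assume the setting of Section 3. Complete proofs are in the appendices.

### 4.1 High-Probability Boundedness of the Iterates

For $\delta\in(0,1)$, define
$$\kappa=\min\{\tau H,(1+\tau\eta_0)^3\},\qquad N^2=H\sigma^2+\Lambda\varepsilon_2^2+\kappa\varepsilon_\infty^2,\qquad R=\|\theta_0-\theta^*\|+N\log(e/\delta).$$

**Theorem 4.1 (Bounded iterates).** For every admissible schedule, with probability at least $1-\delta$,
$$\sup_{t\ge0}\|\theta_t-\theta^*\|\le CR.$$

On a well-specified problem $N=\sigma\sqrt H$, so the radius does not depend on $\tau$.

### 4.2 High-Probability Rates for Polyak–Ruppert Averaging

**Theorem 4.2 (Simultaneous rates with an additive mixing term).** For every admissible schedule, with probability at least $1-\delta$, the bound of Theorem 4.1 holds and, for all $0\le n<T$ with $\eta_{T-1}>0$,
$$f(\bar\theta_{n,T})\le CR^2\left[\min\Big\{\frac1{\omega S_{n,T}^2},\frac1{S_{n,T}}\Big\}+\frac{\Lambda_{n,T}\log^2(eT/\delta)}{S_{n,T}^2}\right].$$

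**Corollary 4.3 (Three schedules).** Let $\Psi_T=\min\{1/(\omega T),1/\sqrt T\}$. Each of the following bounds holds with probability at least $1-\delta$, simultaneously for all $T\ge1$.

(a) If $\eta_t=\eta_t^\circ$, then
$$f(\bar\theta_T)=\widetilde O\Big(\big(R_{\rm base}^2+\tau^{4/3}\varepsilon_2^2+\tau\varepsilon_\infty^2\big)\Big(\Psi_T+\frac{\tau^{4/3}}T\Big)\Big).$$
For the tail average $\bar\theta_{\lfloor T/2\rfloor,T}$, the same bound holds with $\tau/T+\tau^2/T^{3/2}$ in place of $\tau^{4/3}/T$.

(b) If $\eta_t=\min\{\eta_t^\circ,1/\tau\}$, then
$$f(\bar\theta_T)=\widetilde O\Big(\big(R_{\rm base}^2+\tau\varepsilon_2^2\big)\Big(\Psi_T+\frac\tau T\Big)\Big),$$
$$\|V_{\bar\theta_T}-V\|_\gamma^2=\widetilde O\Big(\|V_{\theta^*}-V\|_\gamma^2+R_{\rm base}^2\Big(\Psi_T+\frac\tau T\Big)\Big).$$

(c) If $\eta_t=\eta_t^\circ/\sqrt\tau$, then $\sup_t\|\theta_t\|\le CR_{\rm base}\log(e/\delta)$ and
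$$f(\bar\theta_T)=\widetilde O\Big(R_{\rm base}^2\min\Big\{\frac\tau{\omega T},\sqrt{\frac\tau T}\Big\}\Big).$$

The second bound in (b) applies to every problem, well-specified or not. When the error is measured against the true value function, mixing is additive up to a polylogarithmic multiple of the approximation error.

### 4.3 Lower Bounds

For a positive admissible schedule, let $m(\tau)$ be the largest integer $m\ge0$ with $\sum_{t<m}1/\eta_t\le10^{-7}\tau^2$. Each instance below satisfies (1), and includes an initial state and an initial iterate with $R_{\rm base}=1$.

**Theorem 4.4 (Sharpness).**

(i) For every $\tau\ge48$ and $\gamma\in[0,1)$, there is a two-dimensional instance with zero rewards and $\omega=1/150$ that has the following property. For every positive admissible schedule and on every sample path, each convex combination $\theta$ of $\theta_0,\dots,\theta_{m(\tau)}$ has $f(\theta)\ge c$, and
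$$f(\bar\theta_T)\ge c\min\{1,S_{m(\tau)}^2/S_T^2\}\qquad\text{for all }T\ge1.$$

(ii) Suppose that a fixed positive admissible schedule achieves $f(\bar\theta_T)\le T^{-1/2+o(1)}$ uniformly over one-state instances with zero rewards and $R_{\rm base}=1$. Then $m(\tau)\ge\tau^{4/3-o(1)}$ as $\tau\to\infty$, and on the instance in (i),
$$f(\bar\theta_T)\ge c\min\{1,\tau^{4/3-o(1)}/T\}\qquad\text{for all }T\ge1.$$

(iii) For $\eta_t=\eta_t^\circ$ and all large $\tau$, there is a misspecified instance with $\gamma=1-1/\tau$ on which every sample path satisfies
$$\sup_t\|\theta_t-\theta^*\|\ge c\,\tau^{2/3}/\log^{4/3}\tau.$$

(iv) Let $T\ge\tau\ge2$. For any estimator $\hat\theta$ based on $T$ transitions, there is a well-specified instance on which $f(\hat\theta)\ge\tau/(5T)$ with probability at least $3/8$.

Instances with zero rewards are well-specified. Parts (i) and (ii) therefore match the additive term in Corollary 4.3(a), and part (iv) matches the one in Corollary 4.3(b). Part (iii) shows that the worst-case radius $\tau^{2/3}$ given by Theorem 4.1 for $\eta_t^\circ$ is attained up to logarithms.

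## 5 Comparisons

The table omits logarithms and $R_{\rm base}$. "Plain" means no projection, regularization or discarded data.

| Result | Uses $\tau$ | Plain TD(0) | Dependence on mixing |
|---|---|---|---|
| Dorfman and Levy (2022) | no | no | $\sqrt{\tau/T}$, in expectation |
| Samsonov et al. (2024) | yes | no | factor $\tau$ in a fast rate |
| Li et al. (2026), parameter-free version | no | no | exponential factor |
| Lee and Orabona (2026) | yes | yes | $\min\{\tau^2/(\omega T),\tau/\sqrt T\}$ |
| Lee and Orabona (2026), second schedule | no | yes | doubly exponential factor |
| Corollary 4.3(a), well-specified | no | yes | $\Psi_T+\tau^{4/3}/T$ |
| Corollary 4.3(b), well-specified | yes | yes | $\Psi_T+\tau/T$ |
| Corollary 4.3(c), all instances | yes | yes | $\min\{\tau/(\omega T),\sqrt{\tau/T}\}$ |

Corollary 4.3(c) lowers the power of $\tau$ in both rates of Lee and Orabona under their assumptions. Corollary 4.3(a) uses less information, and it can be weaker than their tuned bound when the Bellman residual is large. The lower bound with exponent $4/3$ does not cover data-dependent or nonmonotone stepsizes.

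## Appendix A: Tools

Let $\mathcal F_t=\sigma(s_0,\dots,s_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Put $e_t=\theta_t-\theta^*$ and $\xi_t=\zeta(s_t,s_{t+1})\phi_t$. Then $e_t$ is $\mathcal F_t$-measurable and
$$e_{t+1}=e_t-\eta_tA_te_t+\eta_t\xi_t.\tag{3}$$
Define
$$Q_t=\psi_t\psi_t^\top+(1-\gamma^2)\phi_t\phi_t^\top,\qquad K_t=\gamma^2\phi_t\phi_t^\top,\qquad B_t=Q_t-A_t^\top.$$
Write $q_t(v)=v^\top Q_tv$ and $q_t=q_t(e_t)$. Expanding the products gives
$$A_t+A_t^\top=Q_t+K_t-K_{t+1},\qquad A_t=B_t+K_t-K_{t+1}.\tag{4}$$
In particular, the stationary mean of $q_t(v)$ is $2F(v)$. We have $\|A_t\|\le2$, $\|Q_t\|\le4$, $\|K_t\|\le1$ and $\|B_t\|\le6$. Since $\|Q_tv\|\le2\sqrt{q_t(v)}$, we also have
$$\|A_tv\|\le\sqrt{q_t(v)},\qquad\|B_t^\top v\|\le3\sqrt{q_t(v)}.\tag{5}$$

**Lemma A.1 (Summation by parts).** If $\|v_t\|\le b$ for all $t$, then for $j\ge1$,
$$\Big\|\sum_{t=m}^{n-1}\eta_t(v_t-v_{t+j})\Big\|\le2b\,S_{m,m+j}.$$

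*Proof.* Sum by parts within each residue class modulo $j$. Since $\eta_t$ is nonincreasing, a class with first index $t$ contributes at most $2b\eta_t$. ∎

**Lemma A.2 (Pinelis, 1994, Theorem 4.1).** Let $(d_i)$ be martingale differences in a Euclidean space, with filtration $(\mathcal G_i)$. For $p\ge2$,
$$\Big\|\sup_n\Big\|\sum_{i\le n}d_i\Big\|\Big\|_{L^p}\le C\sqrt p\,\Big\|\Big(\sum_i\mathbb E[\|d_i\|^2\mid\mathcal G_{i-1}]\Big)^{1/2}\Big\|_{L^p}+Cp\,\big\|\sup_i\|d_i\|\big\|_{L^p}.$$

Let $h(s)=\varepsilon(s)\phi(s)$ and $\mu_t=\xi_t-h(s_t)$. Then $\pi h=0$, $\mathbb E_t\mu_t=0$ and $\|\mu_t\|\le2\sigma$. With $M_{t,j}=\|\sum_{i=t}^{t+j-1}\eta_i\mu_i\|$, we have
$$\|e_{t+j}-e_t\|\le\sum_{i=t}^{t+j-1}\eta_i\big(\sqrt{q_i}+|\varepsilon(s_i)|\big)+M_{t,j},\qquad\|M_{t,j}\|_{L^p}\le C\sigma\eta_t\sqrt{pj}.\tag{6}$$
The first bound follows from (3) and (5). The second follows from Lemma A.2 if $2\le p\le j$, and from $M_{t,j}\le2\sigma\eta_tj$ if $p>j$.

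Set $k=\lceil4\tau\rceil\le5\tau$. The next lemma is a form of Khas'minskii's moment argument.

**Lemma A.3 (Occupation sums).** Let $g\ge0$ be a function on states, and let $(c_t)$ be nonnegative, nonincreasing and summable. Fix integers $m,a\ge0$ and $p\ge1$, and put $\mathcal T_j=\{m+j+ik:i\ge0\}$. Then
$$\sum_{j=0}^{k-1}\Big\|\sum_{t\in\mathcal T_j}c_tg(s_{t+a})\Big\|_{L^p}\le p\Big((\pi g)\sum_{t\ge m}c_t+2\max g\sum_{t=m}^{m+k-1}c_t\Big).$$

*Proof.* By (1), $P^{ik}g\le\pi g+4\cdot16^{-i}\max g$ for $i\ge1$. Fix a class $\mathcal T_j$. Given the path up to one of its terms, the expected sum of that term and all later ones is at most
$$b_j=(\pi g)\sum_{t\in\mathcal T_j}c_t+2c_{m+j}\max g.$$
The $p$-th power of the class sum is at most $p!$ times the sum of products over nondecreasing $p$-tuples of indices. Conditioning successively from the last index bounds its mean by $p!\,b_j^p$. Take $p$-th roots and sum over $j$. ∎

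**Lemma A.4 (Freedman-type bound with a lag).** Let $I\subseteq\{0,\dots,T-1\}$ and $\ell\ge1$. For $t\in I$, let $U_t$ be an $\mathcal F_{t+\ell+1}$-measurable vector with $\|U_t\|\le b$. For $x>0$, with probability at least $1-2Te^{-x}$,
$$\Big\|\sum_{t\in I}(U_t-\mathbb E_tU_t)\Big\|\le\frac1b\sum_{t\in I}\mathbb E_t\|U_t\|^2+4b\ell x.$$

*Proof.* Following Pinelis, use $\varphi(v)=\cosh\|v\|$. Its Hessian is at most $\varphi(v)$ times the identity. Hence, for $\|d\|\le1$,
$$\varphi(v+d)\le\varphi(v)+\langle\nabla\varphi(v),d\rangle+2\varphi(v)\|d\|^2.$$
Within one residue class modulo $\ell+1$, the vectors $d_t=(U_t-\mathbb E_tU_t)/(2b)$ are martingale differences of norm at most one. Thus $\varphi(\sum d_t)\exp(-2\sum\mathbb E_t\|d_t\|^2)$ is a supermartingale along the class. Markov's inequality gives $\|\sum d_t\|\le2\sum\mathbb E_t\|d_t\|^2+x$, except with probability $2e^{-x}$. Sum over the at most $\min\{T,2\ell\}$ nonempty classes. ∎

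## Appendix B: Proof of Theorem 4.1

Define
$$Y^2=\sup_n\Big(\|e_n\|^2+\sum_{t<n}\eta_tq_t\Big).$$
We prove a stronger statement. For an absolute constant $C_0\ge1$ and $\rho=C_0R$, the event
$$\mathcal E=\Big\{Y\le\rho,\quad\sup_n\Big\|\sum_{t<n}\eta_t\xi_t\Big\|\le\rho,\quad\tau\sum_t\eta_t^2\varepsilon(s_t)^2\le\rho^2\Big\}$$
has probability at least $1-\delta/2$.

**1. Choose a splitting time.** Let $m$ attain the minimum in $\Lambda$. It exists because the minimized expression is nondecreasing once $\eta_m\le\tau^{-2}$. Comparing $m$ with $m+1$ gives
$$\tau^2\eta_m^3\le S_{m+1}^2-S_m^2\le2\eta_mS_{m+1}\le2H.$$
Together with $\eta_t\le\eta_0$ and $k\le5\tau$, this yields
$$(k\eta_m)^3\le C\kappa,\qquad S_k^2\le k\sum_{t<k}\eta_t^2\le C\kappa.\tag{7}$$

Keeping $m$, $H$ and $N$ fixed, set the stepsizes to zero after some finite time. The bounds (7) remain valid, and $Y$ is now bounded. Monotone convergence will remove this truncation. Fix an integer $p\ge2$ and put $\bar Y=\|Y\|_{L^{2p}}$.

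**2. Telescope the energy.** Let $v_t=e_t^\top K_te_t\in[0,Y^2]$. By (3) and (4),
$$\|e_{t+1}\|^2+\eta_tq_t\le\|e_t\|^2-\eta_t(v_t-v_{t+1})+2\eta_tY\|e_{t+1}-e_t\|+\|e_{t+1}-e_t\|^2+2\eta_t\langle\xi_t,e_t\rangle.$$
Since $\|e_{t+1}-e_t\|\le\eta_t(2Y+\sigma)$, the third and fourth terms on the right total at most $\eta_t^2(11Y^2+4\sigma^2)$. Sum over $t$ and apply Lemma A.1. Admissibility gives $2\eta_0+11H\le2/3$, so
$$Y^2\le3\|e_0\|^2+12H\sigma^2+6\sup_n\Big|\sum_{t<n}\eta_t\langle\xi_t,e_t\rangle\Big|.\tag{8}$$

**3. Solve the Poisson equation of the $k$-step chain.** Put $u=\sum_{i\ge0}P^{ik}h$, so that $h=u-P^ku$. Since $\pi h=0$, (1) and Cauchy–Schwarz give, for $i\ge1$,
$$\|P^{ik}h(s)\|\le8\cdot16^{-i}\varepsilon_\infty,\qquad\|P^{ik}h(s)\|^2\le8\cdot16^{-i}\big(P^{ik}\|h\|^2(s)+\pi\|h\|^2\big).$$
Summing in the supremum norm and in $L^2(\pi)$ yields $\max\|u\|\le2\varepsilon_\infty$ and $\pi\|u\|^2\le9\varepsilon_2^2$. With $\nu_t=u(s_{t+k})-P^ku(s_t)$,
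$$\xi_t=\mu_t+\nu_t+u(s_t)-u(s_{t+k}).\tag{9}$$

Define
$$X_1=k^2\sum_{t\ge m}\eta_t^3\|u(s_{t+k})\|^2,\qquad X_2=k\sum_t\eta_t^2\|u(s_{t+k})\|^2,$$
$$X_3=k\sum_t\eta_t^2\varepsilon(s_t)^2,\qquad X_4=\frac1k\sum_tM_{t,k}^2.$$
Lemma A.3 and (7) for the first three, and (6) for the last, give
$$\|X_i\|_{L^p}\le CpN^2,\qquad i=1,\dots,4.\tag{10}$$

**4. Bound the noise in (8).** Use $\xi_t=\mu_t+h(s_t)$ for $t<m$, and (9) for $t\ge m$. There are four contributions. Each estimate below includes the supremum over $n$.

*The terms $\mu_t$.* Lemma A.2 bounds their $L^p$ norm by $Cp\sigma\sqrt H\,\bar Y\le CpN\bar Y$.

*The terms $h(s_t)$ with $t<m$.* They total at most $Y\sum_{t<m}\eta_t|\varepsilon(s_t)|$. By Hölder's inequality, Lemma A.3 and (7), the $L^p$ norm is at most
$$Cp(\varepsilon_2S_m+\varepsilon_\infty S_k)\bar Y\le CpN\bar Y.$$

*The terms $\nu_t$.* They form a martingale on each class $\mathcal T_j$. We have $\|\nu_t\|\le4\varepsilon_\infty$ and $\mathbb E_t\|\nu_t\|^2\le g(s_t)$, where $g=P^k\|u\|^2$. Lemma A.2 and Hölder's inequality bound the total $L^p$ norm by
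$$C\bar Y\sum_{j<k}\Big(\sqrt p\,\Big\|\sum_{t\in\mathcal T_j}\eta_t^2g(s_t)\Big\|_{L^p}^{1/2}+p\varepsilon_\infty\eta_{m+j}\Big)\le CpN\bar Y.$$
The last step uses Cauchy–Schwarz over $j$, Lemma A.3 and (7), with $\pi g\le9\varepsilon_2^2$ and $\max g\le4\varepsilon_\infty^2$.

*The terms $u(s_t)-u(s_{t+k})$.* With $v_t'=\langle u(s_t),e_t\rangle$,
$$\langle u(s_t)-u(s_{t+k}),e_t\rangle=v_t'-v_{t+k}'+\langle u(s_{t+k}),e_{t+k}-e_t\rangle.$$
By Lemma A.1, the differences $v_t'-v_{t+k}'$ contribute at most $4\varepsilon_\infty S_kY\le CNY$. For the last term, insert (6) and apply Cauchy–Schwarz in $t$ separately for each of the $k$ shifts. Since $\eta_{t+i}\le\eta_t$,
$$\sum_{t\ge m}\eta_t\|u(s_{t+k})\|\,\|e_{t+k}-e_t\|\le Y\sqrt{X_1}+\sqrt{X_2X_3}+\sqrt{X_2X_4}.$$
By (10), this has $L^p$ norm at most $C\sqrt p\,N\bar Y+CpN^2$.

**5. Close the estimate.** Substituting in (8) gives
$$\bar Y^2\le3\|e_0\|^2+CpN^2+CpN\bar Y,$$
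so $\bar Y\le C(\|e_0\|+pN)$.

Next, use (9) from time zero and repeat the two martingale estimates and the summation by parts without the factor $e_t$. This bounds the $L^p$ norm of $\sup_n\|\sum_{t<n}\eta_t\xi_t\|$ by $CpN$. The third quantity in $\mathcal E$ is at most $X_3$. Remove the truncation and apply Markov's inequality to the three quantities with $p=\lceil\log(e/\delta)\rceil+1$. The total failure probability is at most $3e^{-p}\le\delta/2$. ∎

## Appendix C: Proof of Theorem 4.2

If $R=0$, then $e_t=0$ for all $t$, so assume $R>0$. Fix $n<T$ with $\eta_{T-1}>0$ and set
$$x=\log(20T^4/\delta),\qquad\ell=\lceil2\tau x\rceil\le3\tau x,\qquad\beta=\frac1{x\ell}.$$
At lag $\ell$, the distance in (1) is at most $1/T$. Hence, for every fixed $v$,
$$|\mathbb E_tq_{t+\ell}(v)-2F(v)|\le\frac{4\|v\|^2}T,\qquad\|\mathbb E_tA_{t+\ell}-A\|\le\frac4T.\tag{11}$$

By (6) with $p=x$, except with probability $Te^{-x}$,
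$$M_{t,\ell}\le C\sigma\eta_t\sqrt{x\ell}\qquad\text{for all }t<T.\tag{12}$$
We will also apply Lemma A.4 twice. These three events fail with total probability at most $5Te^{-x}=\delta/(4T^3)$. Summed over all pairs $n<T$, this is less than $\delta/2$. We work on their intersection with $\mathcal E$.

Let $\Delta_t=e_{t+\ell}-e_t$, and define the truncations
$$\hat e_t=e_t\mathbf 1\{\|e_t\|\le\rho\},\qquad\hat\Delta_t=\Delta_t\mathbf 1\{\|\Delta_t\|\le2\rho\}.$$
On $\mathcal E$ they equal $e_t$ and $\Delta_t$. For $t<T$, define the weights
$$w_t'=\min\Big\{\beta,\frac1{\ell^2\eta_t}\Big\},\qquad w_t=\min\{\eta_t,w_t'\}.$$

**1. Bound the movement over one lag.** By (6) and Cauchy–Schwarz,
$$\|\Delta_t\|^2\le3\ell\eta_t\sum_{i=t}^{t+\ell-1}\eta_iq_i+3\ell\sum_{i=t}^{t+\ell-1}\eta_i^2\varepsilon(s_i)^2+3M_{t,\ell}^2.$$
Multiply by $w_t'$ and sum. Using $w_t'\eta_t\ell^2\le1$, $\beta\ell^2\le3\tau$ and (12), we obtain
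$$\sum_{t<T}w_t'\|\Delta_t\|^2\le12\rho^2+CH\sigma^2\le C\rho^2.\tag{13}$$

**2. Transfer the dissipation to the stationary law.** We have
$$w_t\le\eta_{t+\ell}+\big(\min\{\eta_t,\beta\}-\min\{\eta_{t+\ell},\beta\}\big).$$
The terms in parentheses are nonnegative and sum to at most $\ell\beta\le1$. Also, $q_{t+\ell}\le4\rho^2$ and $q_{t+\ell}(e_t)\le2q_{t+\ell}+8\|\Delta_t\|^2$. With (13), these facts give $\sum_{t<T}w_tq_{t+\ell}(e_t)\le C\rho^2$.

Define
$$G_t=w_tq_{t+\ell}(\hat e_t)+w_t'\|\hat\Delta_t\|^2.$$
We have just shown that $\sum_{t<T}G_t\le C\rho^2$ on our event. On every path, $0\le G_t\le8\beta\rho^2$. Lemma A.4 with $b=16\beta\rho^2$ gives
$$\sum_{t<T}\mathbb E_tG_t\le\sum_{t<T}G_t+\frac12\sum_{t<T}\mathbb E_tG_t+64\rho^2.$$
Combining this with (11) yields
$$\sum_{t<T}\mathbb E_tG_t\le C\rho^2,\qquad\sum_{t<T}w_tF(e_t)\le C\rho^2.\tag{14}$$

**3. Derive the robust rate.** Let $J\subseteq\{n,\dots,T-1\}$, and let $m$ attain the minimum in $\Lambda_{n,T}$. The function $\sqrt F$ is a norm, and $F(e_t)\le2\rho^2$. Splitting at $m$ and using (14),
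$$F\Big(\sum_{t\in J}\eta_te_t\Big)^{1/2}\le\sqrt2\,\rho S_{n,m}+C\rho\Big(\sum_{t\in J,\,t\ge m}\frac{\eta_t^2}{w_t}\Big)^{1/2}.$$
Since $\eta_t^2/w_t\le\eta_t+x\ell\eta_t^2+\ell^2\eta_t^3$, it follows that
$$F\Big(\sum_{t\in J}\eta_te_t\Big)\le C\rho^2\Big(\sum_{t\in J}\eta_t+x^2\Lambda_{n,T}\Big).\tag{15}$$
Taking $J=\{n,\dots,T-1\}$ and dividing by $S_{n,T}^2$ proves the bound with $1/S_{n,T}$.

**4. Separate the large stepsizes.** Now let $J$ consist of the times in $\{n,\dots,T-1\}$ with $\eta_t>\beta$. Then $\sum_J\eta_t\le x\ell\sum_J\eta_t^2\le3x^2\Lambda_{n,T}$, so (15) gives
$$F\Big(\sum_J\eta_te_t\Big)\le C\rho^2x^2\Lambda_{n,T}.\tag{16}$$
The remaining times form an interval $I$, on which $w_t'=\beta$ and $w_t=\eta_t$. It remains to bound $F(y)$ for $y=\sum_I\eta_te_t$.

**5. Identify the Markov bias.** For $t\in I$, put
$$U_t=\eta_t(A_{t+\ell}\hat e_t+B_{t+\ell}\hat\Delta_t).$$
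On $\mathcal E$, identity (4) gives
$$U_t=\eta_tA_te_t+\eta_t(A_{t+\ell}e_{t+\ell}-A_te_t)-\eta_t(K_{t+\ell}-K_{t+\ell+1})\Delta_t.$$
Sum over $I$. The first sum has norm at most $4\rho$, by (3) and the definition of $\mathcal E$. The second has norm at most $4\rho\ell\beta\le4\rho$, by Lemma A.1. For the third, write
$$(K_{t+\ell}-K_{t+\ell+1})\Delta_t=K_{t+\ell}\Delta_t-K_{t+\ell+1}\Delta_{t+1}+K_{t+\ell+1}(\Delta_{t+1}-\Delta_t).$$
Since $\|\Delta_{t+1}-\Delta_t\|\le2\eta_t(2\rho+\sigma)$, Lemma A.1 bounds the third sum by $4\rho\eta_0+2H(2\rho+\sigma)\le C\rho$. Thus $\|\sum_IU_t\|\le C\rho$.

On every path, $\|U_t\|\le14\beta\rho$ and, by (5), $\|U_t\|^2\le37\beta G_t$. Lemma A.4 with $b=14\beta\rho$, together with (14), gives $\|\sum_I(U_t-\mathbb E_tU_t)\|\le C\rho$. Hence $\|\sum_I\mathbb E_tU_t\|\le C\rho$, and (11) yields
$$\|Ay+z\|\le C\rho,\qquad z:=\sum_I\eta_t\,\mathbb E_t[B_{t+\ell}\hat\Delta_t].\tag{17}$$

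**6. Bound the bias in the dual norm.** By (5), (11) and conditional Cauchy–Schwarz,
$$|\langle v,z\rangle|\le3\Big(2F(v)+\frac{4\|v\|^2}T\Big)^{1/2}W,\qquad W:=\sum_I\eta_t\big(\mathbb E_t\|\hat\Delta_t\|^2\big)^{1/2}.$$
The conditional expectations are finite sums over continuations of the path. The inequality therefore holds for all $v$ at once, and we may evaluate it at $v=y$.

There are two bounds on $W$. Truncation gives $W\le2\rho S_T\le2\rho\sqrt T$. Cauchy–Schwarz and (14) give
$$W^2\le\frac1\beta\Big(\sum_I\eta_t^2\Big)\sum_I\mathbb E_tG_t\le C\rho^2x^2\Lambda_{n,T}.$$
Use the first bound for the term with $\|v\|$ and the second for the term with $F(v)$. By (17) and $\|y\|\le\sqrt{F(y)/\omega}$,
$$F(y)=\langle y,Ay\rangle\le C\rho\|y\|+C\rho x\sqrt{\Lambda_{n,T}F(y)}\le C\rho\big(\omega^{-1/2}+x\sqrt{\Lambda_{n,T}}\big)\sqrt{F(y)}.$$
So $F(y)\le C\rho^2(1/\omega+x^2\Lambda_{n,T})$. Combine this with (16) by the triangle inequality for $\sqrt F$, and divide by $S_{n,T}^2$. This proves the bound with $1/(\omega S_{n,T}^2)$. ∎

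## Appendix D: Proof of Corollary 4.3

An integral comparison gives $\sum_t((t+1)\log^2(t+3))^{-1}<2.2$, so all three schedules are admissible. We use the elementary bounds
$$S_{n,T}\ge(T-n)\eta_{T-1},\qquad S_m^2\le mH,\qquad\sum_{t\ge m}\eta_t^3\le\eta_mH,\qquad\Lambda_{0,T}\le\Lambda.$$

**(a)** Taking $m=\lceil\tau^{4/3}\rceil$ gives $\Lambda\le C\tau^{4/3}$. Also $\kappa\le\tau$. For $n=\lfloor T/2\rfloor$, taking $m=n$ gives $\Lambda_{n,T}\le\tau+\tau^2/\sqrt T$. Apply Theorem 4.2.

**(b)** Here $\tau\eta_t\le1$. Hence $\kappa\le8$, and taking $m=0$ gives
$$\Lambda\le\tau,\qquad\Lambda_{0,T}\le2\tau\sum_{t<T}\eta_t^2\le2S_T.$$
If $\eta_{T-1}=1/\tau$, then $S_T=T/\tau$, and the bracket in Theorem 4.2 is $\widetilde O(\tau/T)$. Otherwise $S_T\ge T\eta_{T-1}^\circ$, and the bracket is $\widetilde O(\Psi_T+\tau/T)$. This proves the first bound.

For the second bound, apply Theorem 4.2 separately for each $T$, with failure probability $\delta/(2T^2)$, to the schedule set to zero from time $T$ on. This leaves $\bar\theta_T$ unchanged. The truncated schedule has $\Lambda\le2S_T$, so $R^2=\widetilde O(R_{\rm base}^2+S_T\varepsilon_2^2)$. The bracket is also $\widetilde O(1/S_T)$. Therefore
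$$f(\bar\theta_T)=\widetilde O\big(\varepsilon_2^2+R_{\rm base}^2(\Psi_T+\tau/T)\big).$$
The Bellman equation gives $\varepsilon=-(I-\gamma P)(V_{\theta^*}-V)$. By Jensen's inequality and (2), $\varepsilon_2^2\le2\|V_{\theta^*}-V\|_\gamma^2$. The triangle inequality finishes the proof.

**(c)** Here $H\le1/\tau$. Taking $m=\lceil\tau\rceil$ gives $\Lambda\le4$, and $\kappa\le1$. Thus $N\le CR_{\rm base}$. For $T\ge\tau$, the additive term $\tau/T$ is absorbed by both rates, because $\omega\le2$. For $T<\tau$, use $f(\bar\theta_T)\le2\sup_t\|e_t\|^2$. ∎

## Appendix E: Proof of Theorem 4.4

**1. Build a loop.** Take states $0,\dots,L-1$ with $L\ge2$. Each state $i\ne0$ moves to $i+1$ modulo $L$. State $0$ moves to $1$ with probability $1/L$ and otherwise stays. The stationary law gives mass $L/(2L-1)$ to state $0$ and mass $1/(2L-1)$ to each other state.

For every $i$, we have $P^L(i,0)\ge(1-1/L)^L\ge1/4$. The distance in (1) is therefore at most $(3/4)^{\lfloor j/L\rfloor}$, and (1) holds whenever $\tau\ge3L$.

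Give each state an angle $\vartheta$, with frame $a=(\cos\vartheta,\sin\vartheta)$ and $b=(-\sin\vartheta,\cos\vartheta)$. There are three types of state.

- An *idle* state has feature $0$ and reward $0$.
- A *turning* state has feature $b$ and reward $0$. Its successor is idle, and the angle changes by $\pm\alpha$ on this transition.
- A *pushing* state has feature $a$ and a reward in $[0,1]$. Its successor is pushing or idle.

Angles are taken modulo $2\pi$ and change only on leaving turning states. The chain starts at state $0$, which has angle $0$. Write $m=m(\tau)$.

**2. Show that the iterate follows the frame.** Let $(y_t,z_t)$ be the coordinates of $\theta_t$ in the frame of $s_t$. An idle step changes nothing. A pushing step leaves $z_t$ unchanged and gives
$$y_{t+1}=(1-\eta_t\lambda_t)y_t+\eta_tr_t.$$
Here $r_t$ is the reward, $\lambda_t=1-\gamma$ if the successor is pushing, and $\lambda_t=1$ if it is idle. A turning step multiplies $z_t$ by $1-\eta_t$ and then rotates the coordinates by an angle of size $\alpha$. In all cases, $\|\theta_{t+1}\|\le\|\theta_t\|+\eta_tr_t$.

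Suppose $z_0=0$ and $\|\theta_t\|\le B$ for $t\le m$. At a turning step, $|z_{t+1}|\le(1-\eta_t)|z_t|+\alpha B$. Since $\eta_t$ is nonincreasing, induction gives
$$|z_t|\le\alpha B/\eta_t\qquad(t\le m).\tag{18}$$
Consequently, at each turning step $t<m$,
$$y_{t+1}\ge y_t-\tfrac12\alpha^2B-\alpha|z_t|\ge y_t-2\alpha^2B/\eta_t.\tag{19}$$

**3. Prove (i).** Let $J$ be the largest even integer with $12J\le\tau$, so $J\ge\tau/24$. Take $L=4J$ and $\alpha=1/J$. Even states are idle and odd states are turning. The first $J$ turns are positive and the last $J$ are negative, so all angles lie in $[0,1]$. The rewards vanish, so $\theta^*=0$. Start at $\theta_0=(1,0)$.

Since $\phi_t\phi_{t+1}^\top=0$, we have $A=\mathbb E_\pi[\phi\phi^\top]$ for every $\gamma$. Each turning state has mass at least $1/(8J)$. Pair the positively turning states with angles $j/J$ and $j/J+1/2$, for $0\le j<J/2$. For each pair, the sum of the matrices $bb^\top$ has least eigenvalue $1-\cos(1/2)$. Hence
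$$F(v)\ge\frac{1-\cos(1/2)}{16}\|v\|^2\ge\frac{\|v\|^2}{150}.$$

By (18) with $B=1$, for $t\le m$,
$$\|\theta_t\|^2\ge1-2\sum_{i<m}\eta_iz_i^2\ge1-2\alpha^2\sum_{i<m}\frac1{\eta_i}\ge\frac12.$$
A turning step maps $\theta$ to $(1-\eta_t)\theta+\eta_t\langle\theta,a\rangle a$. It therefore preserves the convex cone of vectors with angle in $[0,1]$. So the first Cartesian coordinate of $\theta_t$ is always nonnegative, and it is at least $\cos(1)/\sqrt2$ for $t\le m$. Averaging this coordinate proves both claims.

**4. Prove (ii).** Take one state with $\gamma=0$, zero reward, $\theta_0=1$ and $\phi^2=\lambda:=\min\{1,1/(2S_T)\}$. Then $\theta_t\ge1-\lambda S_T\ge1/2$ for $t\le T$, so $f(\bar\theta_T)\ge\lambda/4$. The hypothesis forces $S_T\ge T^{1/2-o(1)}$.

Fix $\chi>0$ and put $T=\lceil t^{1+\chi}\rceil$. Since $S_t\le\sqrt t$,
$$T\eta_t\ge S_T-S_t\ge T^{1/2-o(1)}.$$
As $\chi$ is arbitrary, $\eta_t\ge t^{-1/2-o(1)}$. Hence $\sum_{t<n}1/\eta_t\le n^{3/2+o(1)}$. This gives $m(\tau)\ge\tau^{4/3-o(1)}$, and then $S_{m(\tau)}^2\ge\tau^{4/3-o(1)}$. Apply (i) and $S_T^2\le T$.

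**5. Prove (iii).** Let $J$ be the largest integer with $3(5J+3)\le\tau$. Take $L=5J+3$ and $\alpha=\pi/J$. For large $\tau$, we have $J\ge\tau/16$ and $J/L\ge1/8$.

A *half-turn* is a block of $2J+1$ states that alternate between idle and positively turning, beginning and ending with idle states. The loop consists, in order, of:

- state $0$, pushing with reward $J/L$;
- a half-turn;
- $J$ pushing states with reward $1$;
- a second half-turn.

The two groups of pushing states have opposite features, and their rewards weighted by the stationary law have equal totals. Thus $\mathbb E_\pi[r\phi]=0$ and $\theta^*=0$. Since $V\ne0$, the instance is misspecified. Start at $\theta_0=0$. Then $\|\theta_t\|\le S_t$, so (19) applies with $B=S_m$.

Divide time into windows $W_j=[jL,(j+1)L)$. Within a window, each state other than $0$ occurs at most once. So each window has at least $J\ge L/8$ pushing steps, and at most two of them lead to an idle state.

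The rewards in a complete window $W_j\subseteq[0,m)$ add at least
$$\frac L{64}\,\eta_{(j+1)L}\ge\frac1{64}\sum_{t\in W_{j+1}}\eta_t$$
to $y$. Up to time $m$, they therefore add at least $(S_m-S_L)/64$. The losses are as follows.

- By (19), turning steps cost at most $2\alpha^2S_m\cdot10^{-7}\tau^2\le S_m/1000$.
- Pushing steps with a pushing successor cost at most $(1-\gamma)S_m^2=S_m^2/\tau$.
- Pushing steps with an idle successor cost at most $2S_L$ in $W_0$. They cost at most $2S_m^2/L$ afterwards, because $L\eta_{jL}\le\sum_{t\in W_{j-1}}\eta_t$.

For $\eta_t^\circ$, we have
$$m\asymp(\tau^2/\log\tau)^{2/3},\qquad S_m\asymp\tau^{2/3}/\log^{4/3}\tau,\qquad S_L\le\sqrt\tau.$$
Hence $\|\theta_m\|\ge y_m\ge S_m/100$ for large $\tau$.

**6. Prove (iv).** Take states $\{0,1\}$, $\gamma=0$ and $\phi(s)=s$, with $P(0,1)=1/(4T)$ and $P(1,0)=1/\tau$. The second eigenvalue lies in $[0,1-1/\tau]$, so (1) holds. Start at $s_0=0$ and $\theta_0=0$.

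The rewards $r(s,s')=\pm s$ define two well-specified instances with $\theta^*=\pm1$. In both,
$$F(v)=\frac\tau{\tau+4T}\,v^2\ge\frac\tau{5T}\,v^2.$$
With probability at least $3/4$, the chain stays at $0$ for $T$ steps, and the two instances produce the same data. Any estimate is at distance at least one from $+1$ or from $-1$. For one of the two signs, this happens with probability at least $3/8$. ∎
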